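\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{An exact test for uniform worst-case synchronization of Lur'e networks of arbitrary size and multiplicity with correlated uncertain links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we consider identical Lur'e systems coupled through undirected stochastic links. Diwadkar and Vaidya gave a sufficient condition for mean square synchronization in terms of the extreme nonzero eigenvalues of the mean Laplacian and the dispersion of the links. We obtain a less restrictive condition from the same data, also independent of network size. It uses an eigenvalue-dependent Lyapunov matrix and sector multipliers generated by the random walk on the graph. We then prove that the new condition is necessary and sufficient for uniform synchronization of all networks with given bounds on these data. This class is larger than the original model: link fluctuations may be correlated, fluctuations and nonlinearity may depend on the past, and a node may carry several copies of the linear dynamics that share one vector nonlinearity. For single-output linear dynamics, necessity already holds with fluctuations that are i.i.d. in time. The worst-case graphs are built from Reed--Solomon codes. Within the original model, we give a two-sided small gain estimate of the tolerable dispersion for single-output components. We also exhibit nonlinear ring networks with $N$ nodes for which the new condition certifies every link failure probability below $1/3$, while the earlier size-independent condition certifies only $O(N^{-2})$.
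\end{abstract}

\section{Introduction}

Control and coordination over random communication links have been studied extensively. For linear systems, the mean square small gain theorem \cite{elia} decides stability under multiplicative channel noise, and consensus under link failures is analyzed through second moment recursions in \cite{patterson}. These tests are exact, but their size grows with the network. For large networks one prefers a test that involves one component and a few graph parameters, in the spirit of the master stability function \cite{pecora}. Conditions of this kind for deterministic Lur'e networks appear in \cite{zhang}.

For Lur'e systems with stochastic links, such a test was found by Diwadkar and Vaidya \cite[Theorem 19]{DV}, and this is the result that we improve. It asks for one matrix $P$ that satisfies a Riccati inequality at the second smallest and at the largest eigenvalue of the mean Laplacian. The link statistics enter through the coefficient of dispersion (CoD). The scalar case is developed in \cite{DV2}. For linear agents, related scalable conditions are given in \cite{xu,lichen,hespe}. The conditions in \cite{DV,DV2,lichen} all rest on a Lyapunov matrix of the form $I\otimes P$ and are stated as sufficient conditions. To our knowledge, it has not been determined how much can be certified for Lur'e networks from a spectral interval and a dispersion bound.

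In this paper, we answer this question for a class of networks that contains the model of \cite{DV}. Our condition lets $P$ depend freely on the Laplacian eigenvalue and accounts for all exchange of noise between modes through one small matrix $W$. It also weights the sector inequality between two nodes by transition probabilities of a random walk on the graph. The condition holds whenever that of \cite{DV} does, and it can certify a dispersion larger by an unbounded factor on the networks considered there. Our main theorem shows that it is also necessary for synchronization with constants that are uniform over the class.

The class allows correlated link fluctuations, dependence of the fluctuations and of the nonlinearity on the past, and any number of copies of the linear dynamics at a node. When the linear dynamics have one output, the fluctuations may be taken i.i.d. in time. We do not claim necessity for an individual graph or, in general, for the narrower model of \cite{DV}. For that model with one output we prove upper and lower bounds on the worst-case tolerable dispersion. They differ by the factor $(1-\alpha)^2$, provided the gain $\alpha$ of the nonlinear loop is less than one.

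Several of our tools come from earlier work. Diagonally dominant multipliers for repeated nonlinearities are known from \cite{willems,damato}. Repeating the linear dynamics in order to make a multiplier test exact is the device of Kharitenko and Scherer \cite{KS}, who treat a single deterministic loop. Worst cases are built from Gram matrices and extension theorems in \cite{ryu}. The relation between linear codes and spectra of Cayley graphs is classical; see \cite{alon}. Our contribution is to identify the multipliers that suffice when only a spectral interval is known, and to construct graphs and link fluctuations that realize every obstruction to the resulting test.

The paper is organized as follows. Section \ref{sec_main} formulates the problem and states the main results. Section \ref{sec_rs} constructs the worst-case graphs. Examples are given in Section \ref{sec_ex} and conclusions in Section \ref{sec_conc}. The longer proofs are in the Appendix.

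\section{Lur'e Networks with Correlated Uncertain Links}\label{sec_main}

In this section, we describe the class of networks and characterize its synchronization. Norms and inner products of matrices are Frobenius unless stated otherwise. Inequalities between symmetric matrices are in the semidefinite order.

\subsection{Problem Formulation}

Fix $A\in\R^{n\times n}$, $B,G\in\R^{n\times m}$, $C\in\R^{m\times n}$, and $D\in\R^{m\times m}$ with $\Sigma=D+D^\top>0$. Node $k\in\{1,\dots,N\}$ has state $x_t^k\in\R^{n\times d}$ and evolves by
\begin{equation}\label{net}
x^k_{t+1}=Ax^k_t-B\phi(y^k_t,t)+\sum_{j\ne k}\big(\mu_{kj}+\xi_{kj}(t)\big)G(y^j_t-y^k_t)+v^k_t,\qquad y^k_t=Cx^k_t .
\end{equation}
We call $d$ the \emph{multiplicity}; the usual Lur'e system has $d=1$. The stacked state is $x_t\in\R^{Nn\times d}$, and $x_0$ is deterministic. The past is described by a filtration $(\F_t)$. The additive noise $v_t$ is $\F_{t+1}$-measurable and square integrable.

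\begin{assumption}\label{as_phi}
The map $\phi(\cdot,t):\R^{m\times d}\to\R^{m\times d}$ is $\F_t$-measurable, $\phi(0,t)=0$, and for all $y,y'$,
\[
\big\langle \phi(y,t)-\phi(y',t),\;y-y'-D(\phi(y,t)-\phi(y',t))\big\rangle\ge0 .
\]
\end{assumption}

We use the loop transformation
\[
A_0=A-B\Sigma^{-1}C,\quad B_0=B\Sigma^{-1/2},\quad C_0=\Sigma^{-1/2}C,\quad \psi_t(z)=z-\Sigma^{1/2}\phi(\Sigma^{1/2}z,t).
\]
Then $Ax-B\phi(Cx,t)=A_0x+B_0\psi_t(C_0x)$. Expanding a square shows that the sector inequality holds exactly when $\psi_t$ is $1$-Lipschitz. We write $A_\lambda=A_0-\lambda GC$.

\subsection{Modeling Uncertain Links}

The weights $\mu_{ij}$ and $\xi_{ij}(t)$ are symmetric in $i,j$. With $e_i$ the coordinate vectors of $\R^N$ and $\ell_{ij}=e_i-e_j$, let
\[
L=\sum_{i<j}\mu_{ij}\ell_{ij}\ell_{ij}^\top,\qquad \Xi_t=\sum_{i<j}\xi_{ij}(t)\ell_{ij}\ell_{ij}^\top .
\]
The eigenvalues of $L$ are $0=\lambda_1\le\lambda_2\le\dots\le\lambda_N$. Fix $0<a\le b$ and $\gamma\ge0$.

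\begin{assumption}\label{as_link}
The $\mu_{ij}$ are nonnegative constants, and $a\le\lambda_2\le\lambda_N\le b$. The matrix $\Xi_t$ is $\F_{t+1}$-measurable and satisfies
\begin{equation}\label{disp}
E[\Xi_t\mid\F_t]=0,\qquad E[\Xi_t^2\mid\F_t]\le2\gamma L .
\end{equation}
\end{assumption}

Nothing else is required of the fluctuations. They may occur on any pair of nodes, and $\mu_{ij}+\xi_{ij}(t)$ may be negative. A network satisfying Assumptions \ref{as_phi} and \ref{as_link}, with any $N\ge2$ and $d\ge1$, is called \emph{admissible}.

\begin{remark}\label{rem_std}
In \cite{DV}, $d=1$, $\phi$ is deterministic, and the $\xi_{ij}$ are mutually uncorrelated, zero mean i.i.d. processes with variances $\sigma_{ij}^2\le\bar\gamma\mu_{ij}$. Split $L=L_u+L_d$ into its uncertain and deterministic links, and set $\tau=\lambda_N(L_u)/(\lambda_N(L_u)+\lambda_2(L_d))$. As shown in \cite{DV}, $L_u\le\tau L$. Hence
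\[
E[\Xi_t^2]=2\sum_{i<j}\sigma_{ij}^2\ell_{ij}\ell_{ij}^\top\le2\bar\gamma L_u\le2\bar\gamma\tau L .
\]
Such a network is therefore admissible if $a\le\lambda_2\le\lambda_N\le b$ and $\bar\gamma\tau\le\gamma$. We then call it \emph{standard}.
\end{remark}

Let $\Pi=I_N-\frac1N\mathbf 1\mathbf 1^\top$. We measure disagreement by
\[
\|x\|_\perp^2=\|(\Pi\otimes I_n)x\|^2=\frac1N\sum_{i<j}\|x^i-x^j\|^2 .
\]

\begin{definition}
A family of networks is \emph{uniformly mean square synchronizing} if there are $K>0$ and $\beta\in(0,1)$ such that every member satisfies, for all $x_0$ and $t$,
\begin{equation}\label{sync}
E\|x_t\|_\perp^2\le K\beta^t\|x_0\|_\perp^2+K\sup_sE\|v_s\|_\perp^2 .
\end{equation}
\end{definition}

\subsection{Main Results}

For integers $r\ge1$ put $\theta_r(\lambda)=1-(1-\lambda/b)^r$. Let $\Theta$ be the cone of finite sums
\[
\theta=c_0+\sum_{r\ge1}c_r\theta_r,\qquad c_0,c_1,\ldots\ge0 .
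\]
It contains the nonnegative constants and the function $\lambda\mapsto\lambda$.

\begin{theorem}\label{main}
The following statements are equivalent.
\begin{enumerate}
\item There are a symmetric $W\in\R^{m\times m}$ and $\theta\in\Theta$ such that for each $\lambda\in[a,b]$ some $n\times n$ matrix $P(\lambda)>0$ satisfies
\begin{gather}
G^\top P(\lambda)G<W,\label{lmi1}\\
\mathcal M(\lambda):=\begin{bmatrix}A_\lambda^\top\\ B_0^\top\end{bmatrix}P(\lambda)\begin{bmatrix}A_\lambda&B_0\end{bmatrix}
+\begin{bmatrix}2\gamma\lambda C^\top WC+\theta(\lambda)C_0^\top C_0-P(\lambda)&0\\0&-\theta(\lambda)I\end{bmatrix}<0.\label{lmi2}
\end{gather}
\item The admissible networks are uniformly mean square synchronizing.
\item There are $T\ge1$ and $\beta<1$ such that every admissible network with $v\equiv0$ satisfies $E\|x_T\|_\perp^2\le\beta\|x_0\|_\perp^2$ for all $x_0$.
\end{enumerate}
If $m=1$, the equivalence remains true when 2) and 3) are restricted to admissible networks in which the $\Xi_t$ are identically distributed and $\Xi_t$ is independent of $\F_t$.
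\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{remark}\label{rem_poly}
For fixed $W$ and $\theta$, the inequalities are convex in $P$, and a solution at one $\lambda$ remains a solution nearby. By a partition of unity, $P(\cdot)$ can be taken continuous, and then polynomial by uniform approximation. For fixed degrees of $P$ and $\theta$, the sum of squares representation of matrix polynomials that are nonnegative on an interval \cite{dette} turns statement 1) into a semidefinite program. Its size does not involve $N$ or $d$. We do not give an a priori bound on the degrees.
\end{remark}

The next corollary shows that the hypothesis of \cite[Theorem 19]{DV}, with $a=\lambda_2$, $b=\lambda_N$ and $\gamma=\bar\gamma\tau$, is a special case of statement 1).

\begin{corollary}\label{cor_dv}
Let $P>0$ satisfy $\Sigma-B^\top PB>0$, and put $\tilde P=P+PB(\Sigma-B^\top PB)^{-1}B^\top P$. Suppose that
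\begin{equation}\label{dv}
P>A_\lambda^\top\tilde PA_\lambda+2\gamma\lambda C^\top G^\top\tilde PGC+C^\top\Sigma^{-1}C\qquad\text{for }\lambda\in\{a,b\}.
\end{equation}
Then statement 1) holds with $P(\lambda)\equiv P$ and $\theta\equiv1$.
\end{corollary}
\begin{IEEEproof}
By a Schur complement, \eqref{lmi2} with these choices is the inequality \eqref{dv} with $G^\top\tilde PG$ replaced by $W$. Since $\tilde P\ge P$, it holds at $a$ and $b$ for $W=G^\top PG+\epsilon I$ and small $\epsilon>0$. The quadratic form of $\mathcal M(\lambda)$ is convex in $\lambda$, so it holds on $[a,b]$.
\end{IEEEproof}

\subsection{Small Gain Interpretation}

In this subsection $m=1$, and we show that a multiplier proportional to $\lambda$ gives an explicit test. We assume that $A_\lambda$ is Schur stable for all $\lambda\in[a,b]$. Otherwise two nodes with a deterministic link of weight $\lambda/2$ and $\psi_t=0$ already violate \eqref{sync}. Define $h_\lambda=\sum_{t\ge0}(CA_\lambda^tG)^2$ and
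\[
\alpha=\max_{\lambda\in[a,b]}\max_{|z|=1}\big|C_0(zI-A_\lambda)^{-1}B_0\big|,\qquad
\eta=\max_{\lambda\in[a,b]}\sqrt{2\gamma\lambda h_\lambda}.
\]
These are the gains of the nonlinear loop and of the stochastic loop.

\begin{theorem}\label{sg}
Let $m=1$, and let $A_\lambda$ be Schur stable on $[a,b]$.
\begin{enumerate}
\item If $\alpha+\eta<1$, the admissible networks are uniformly mean square synchronizing.
\item If $\eta\ge1$, some standard two-node network satisfies no bound of the form \eqref{sync}.
\item If $\alpha\ge1$, the same is true of an admissible two-node network with $d=2$, a deterministic link, and a fixed linear $\phi$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{remark}\label{rem_margin}
Let $\alpha<1$ and $\gamma_0=1/\max_\lambda(2\lambda h_\lambda)$. By Theorem \ref{sg}, the supremum of the $\gamma$ for which all standard networks synchronize in the sense of \eqref{sync} lies in $[(1-\alpha)^2\gamma_0,\gamma_0]$. This estimate concerns the model of \cite{DV} itself. When $B=0$, the two bounds coincide.
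\end{remark}

\subsection{Significance of $\theta$}

The sector inequality holds for each pair of nodes, so it may be summed with any nonnegative weights. Equal weights give the constant multiplier used in \cite{DV}. The matrix $S=I-L/b$ is the transition matrix of a random walk, and weighting the pair $(i,j)$ by $(S^r)_{ij}$ gives $\theta_r$. Unlike a constant, $\theta_r$ is small on the slow modes of the network, which explains the gain in Section \ref{sec_ring}. A particular graph may offer other useful weights. The graphs of the next section offer essentially none on the subspace that we use.

\section{Worst-Case Networks from Reed--Solomon Codes}\label{sec_rs}

In this section, we construct graphs with families of eigenvectors on which the squared distance between \emph{every} pair of nodes is described by one of the functions $\theta_r$. A finite set $\{\bar\lambda_1,\dots,\bar\lambda_J\}\subset[a,b]$ is an \emph{$\epsilon$-grid} if each point of $[a,b]$ is within $\epsilon a$ of it.

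\begin{lemma}\label{embed}
For each $\epsilon\in(0,1)$ there is an $\epsilon$-grid with the following property. For any $M$ and any diagonal $M\times M$ matrix $\Lambda$ with diagonal entries in the grid, there are $N$, $d$, a Laplacian $L$ as in Assumption \ref{as_link}, and $F_1,\dots,F_d\in\R^{N\times M}$ such that:
\begin{enumerate}
\item $[F_1\ \cdots\ F_d]$ has orthonormal columns, and $LF_l=F_l\Lambda$ for all $l$;
\item for each pair of distinct nodes $u,u'$ there is $r\ge1$ with
\[
(1-\epsilon)\theta_r(\Lambda)\le\frac N{2d}\sum_lF_l^\top\ell_{uu'}\ell_{uu'}^\top F_l\le(1+\epsilon)\theta_r(\Lambda);
\]
\item for each node $u$, $(1-\epsilon)I\le\frac Nd\sum_lF_l^\top e_ue_u^\top F_l\le(1+\epsilon)I$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\rho=1-a/b\in[0,1)$. For a large integer $\nu$ put
\[
n_0=\lfloor\rho\nu\rfloor+1\le\nu,\qquad R=\lceil\nu^{2/3}\rceil,\qquad k_*=\max\{0,n_0-1-R\}.
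\]
The grid is $\{b(1-k/\nu):0\le k\le k_*\}$. Since $\rho\nu-1-R\le k_*\le\rho\nu$, it is an $\epsilon$-grid for large $\nu$.

\emph{The graph.} Let $q\ge\nu$ be a power of two. Choose distinct $t_1,\dots,t_\nu\in\mathbb F_q$ and put $g_i=(1,t_i,\dots,t_i^{n_0-1})$. Any $n_0$ of these Vandermonde vectors are linearly independent. The node set is $\mathbb F_q^{n_0}$, so $N=q^{n_0}$. Let $S$ be the transition matrix of the walk $u\mapsto u+cg_i$, with $i\in\{1,\dots,\nu\}$ and $c\in\mathbb F_q$ uniform. It is symmetric and stochastic, so $L=b(I-S)$ is a Laplacian with nonnegative weights.

Let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the field trace. The characters $\chi_f(u)=(-1)^{\mathrm{Tr}(f\cdot u)}$, $f\in\mathbb F_q^{n_0}$, form an orthogonal basis of $\R^N$. Averaging over $c$ gives
\begin{equation}\label{eig}
S\chi_f=\frac{\#\{i:f\cdot g_i=0\}}{\nu}\,\chi_f .
\end{equation}
For $f\ne0$ the numerator is at most $n_0-1\le\rho\nu$. Thus $a\le\lambda_2\le\lambda_N\le b$.

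\emph{A spanning probability.} Let $\mathcal I$ be a uniform $k$-element subset of $\{1,\dots,\nu\}$, and let $\pi_k(u)$ be the probability that $u\in\mathrm{span}\{g_i:i\in\mathcal I\}$. For $u\ne0$, let $r=r(u)$ be the least number of the $g_i$ whose span contains $u$. We claim that for large $\nu$, all $q$, all $u\neq0$ and all $k\le k_*$,
\begin{equation}\label{span}
\big|\pi_k(u)-(k/\nu)^{r(u)}\big|\le\frac{\epsilon a}{2b}.
\end{equation}
Both terms vanish if $k=0$. So let $k\ge1$, in which case $k+R<n_0$.

Suppose $r\le R$, and let $\mathcal I_0$ index a minimal spanning set for $u$. The vectors indexed by $\mathcal I\cup\mathcal I_0$ are independent, so the event defining $\pi_k(u)$ is $\mathcal I_0\subset\mathcal I$. Hence
\[
\pi_k(u)=\prod_{i=0}^{r-1}\frac{\max\{k-i,0\}}{\nu-i}\le(k/\nu)^r\le\rho^r .
\]
Comparing $r$ draws with and without replacement also bounds the difference in \eqref{span} by $r^2/\nu$. The quantity $\sup_r\min\{\rho^r,r^2/\nu\}$ tends to zero as $\nu\to\infty$.

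Suppose $r>R$. Draw a uniform $n_0$-element set $\mathcal I'$ first, and then draw $\mathcal I$ uniformly inside it. In the basis indexed by $\mathcal I'$, the vector $u$ has more than $R$ nonzero coordinates, and $\mathcal I$ must contain all of them. Thus $\pi_k(u)\le(k/n_0)^R\le e^{-R^2/\nu}$, while $(k/\nu)^r\le\rho^R$. Both bounds tend to zero. This proves \eqref{span}. We now fix $\nu$, and with it the grid.

\emph{The eigenvectors.} Write $\Lambda_{ss}=b(1-k_s/\nu)$ and let $d=\lceil\log^2q\rceil$. Independently for each $l\le d$ and $s\le M$, draw a uniform $k_s$-element set $\mathcal I$, a uniform $f$ subject to $f\cdot g_i=0$ for $i\in\mathcal I$, and a uniform sign. Let column $s$ of $F_l$ be $\pm\chi_f/\sqrt N$.

Since $k_s<n_0$, each $i\notin\mathcal I$ satisfies $f\cdot g_i=0$ with probability $1/q$, and $f$ takes any given value with probability at most $1/q$. By \eqref{eig}, property 1) fails with probability at most $(Md\nu+M^2d^2)/q$.

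Given $\mathcal I$, the mean of $\chi_f(u)$ is one if $u\in\mathrm{span}\{g_i:i\in\mathcal I\}$ and zero otherwise. For any nodes $u,u'$, the matrices $NF_l^\top e_ue_{u'}^\top F_l$, $l\le d$, are therefore independent, with entries $\pm1$ and mean $\diag_s(\pi_{k_s}(u-u'))$. The off-diagonal means vanish because of the random signs. Put $\epsilon'=\epsilon a/(4bM)$. By Hoeffding's inequality, every entry of every average over $l$ is within $\epsilon'$ of its mean, except with probability at most $2N^2M^2e^{-d\epsilon'^2/2}$.

Both failure probabilities tend to zero as $q\to\infty$. Fix $q$ and an outcome for which neither failure occurs. Property 3) follows from $\pi_k(0)=1$. By \eqref{span}, the middle matrix in 2) is within $2M\epsilon'+\epsilon a/(2b)=\epsilon a/b$ of $\theta_{r(u-u')}(\Lambda)$ in operator norm. Since $\theta_r(\Lambda)\ge(a/b)I$, property 2) follows.
\end{IEEEproof}

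\section{Examples}\label{sec_ex}

In this section, we compare Theorem \ref{main} with \eqref{dv} analytically. All the networks considered are standard.

\subsection{Ring Networks with Failing Links}\label{sec_ring}

Let $b=1$ and
\[
A=\begin{bmatrix}1&0\\ 1/4&1/4\end{bmatrix},\quad B=\begin{bmatrix}0\\1/4\end{bmatrix},\quad G=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}1&1\end{bmatrix},\quad D=\frac12 .
\]
The slopes of $\phi$ lie in $[0,2]$, and $A_0=\diag(1,0)$. We find
\[
h_\lambda=\frac1{\lambda(2-\lambda)},\qquad C_0(zI-A_\lambda)^{-1}B_0=\frac{z-1}{4z(z-1+\lambda)} .
\]
Thus $\alpha=1/2$ and $\eta=\sqrt{2\gamma}$ for every $a\in(0,1]$. By Theorem \ref{sg}, every connected network with $\lambda_N\le1$ synchronizes if $\gamma<1/8$, at a rate depending on $\lambda_2$. Some such network fails if $\gamma\ge1/2$.

Now suppose that \eqref{lmi1} and \eqref{lmi2} hold with a constant $\theta$ and any $P(\cdot)$. Evaluate $\mathcal M(1)$ at $x=-(1/4,1/4)^\top$, $w=1$. Since $A_1x+B_0=-x$, we get $2\gamma W<3\theta$. Evaluate $\mathcal M(a)$ at $x=G$, $w=0$. Since $A_aG=(1-a)G$, we get $\theta<2aW$. Hence $\gamma<3a$. By Corollary \ref{cor_dv}, condition \eqref{dv} also requires $\gamma<3a$.

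Consider a ring with an even number $N\ge4$ of nodes. Each link independently has weight $1/(4p)$ with probability $p<1$ and fails otherwise. Then $\lambda_2=\sin^2(\pi/N)$, $\lambda_N=1$, and $\bar\gamma\tau=(1-p)/(4p)$. Our condition holds whenever $1-p<1/3$, for every $N$. Condition \eqref{dv} requires $1-p<12\pi^2/N^2$.

\subsection{Scalar Nonlinear Components}

Take $n=m=1$, $B=C=1$, $G=g\ne0$, and $\kappa=1/\Sigma<1$, as in \cite{DV2}. Suppose that $r:=|A_b|\ge|A_a|$. Then the standard networks are uniformly mean square synchronizing if and only if
\begin{equation}\label{scalar}
(r+\kappa)^2+2\gamma bg^2<1 .
\end{equation}
Indeed, $(A_\lambda x+\sqrt\kappa w)^2\le(r+\kappa)(rx^2+w^2)$ by the Cauchy--Schwarz inequality. So \eqref{scalar} gives statement 1) of Theorem \ref{main} with $P=1$, $W=g^2+\epsilon$ and $\theta=r+\kappa+\epsilon$. Conversely, take two nodes with $\mu_{12}=b/2$ and CoD $\gamma$. For one of $\phi=0$ and $\phi(y)=2\kappa y$, the mean square disagreement is multiplied at each step by the left side of \eqref{scalar}.

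The condition of \cite[Eq. (7)]{DV2} is $r^2+2\gamma bg^2<(1-\kappa)^2$. When $r+\kappa<1$, the exact threshold for $\gamma$ is larger by the factor $(1+r+\kappa)/(1+r-\kappa)$.

\subsection{Components without a Common Lyapunov Matrix}

Let $A=\left[\begin{smallmatrix}2&-1/2\\1&0\end{smallmatrix}\right]$, $B=0$, $G=C^\top=(1,0)^\top$, and $[a,b]=[1,3]$. The product $A_1A_3$ has the eigenvalue $-1-\sqrt3/2$. Hence no constant $P$ works, and \eqref{dv} fails even for $\gamma=0$. On the other hand, $A_\lambda$ is Schur stable on $[1,3]$, and $h_\lambda=3/(9/4-(2-\lambda)^2)$. By Theorem \ref{sg}, all standard networks synchronize exactly when $\gamma<5/72$.

\section{Conclusions}\label{sec_conc}

We have given a size-independent condition for mean square synchronization of Lur'e networks that contains the condition of \cite{DV} and can improve on it by an unbounded factor. Over the admissible class, which allows correlated links, dependence on the past and arbitrary multiplicity, it is exact. No weaker hypothesis on the component, the spectral interval and the dispersion can guarantee uniform synchronization of that class.

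For uncorrelated links, a deterministic nonlinearity and multiplicity one, we obtained two-sided bounds when $m=1$ and $\alpha<1$, and exact thresholds in two special cases. An exact test for this narrower model in general is not settled here, nor is a bound on the polynomial degrees in Remark \ref{rem_poly}.

\section{Appendix}

We first derive a certificate from the failure of the matrix inequalities. We then prove Theorems \ref{main} and \ref{sg}. Throughout, $\mathcal A_\lambda=[A_\lambda\ \ B_0]$.

\begin{lemma}\label{dual}
Suppose that statement 1) of Theorem \ref{main} fails. There is $c>0$ such that, for every $\epsilon\in(0,1)$ and every $\epsilon$-grid $\{\bar\lambda_j\}$, there exist
\[
Z_j=\begin{bmatrix}X_j&*\\ *&Y_j\end{bmatrix}\ge0,\qquad U_j\ge0,\qquad\delta_j\ge0,
\]
with $X_j\in\R^{n\times n}$, $Y_j,U_j\in\R^{m\times m}$, $\sum_j\tr X_j=1$, $\sum_j\delta_j\le c\epsilon$, and
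\begin{gather}
\mathcal A_{\bar\lambda_j}Z_j\mathcal A_{\bar\lambda_j}^\top+GU_jG^\top+\delta_jI\ge X_j\quad\text{for all }j,\label{d1}\\
\sum_jU_j\le2\gamma\sum_j\bar\lambda_jCX_jC^\top,\label{d2}\\
(1+\epsilon)\sum_j\theta(\bar\lambda_j)\tr Y_j\le(1-\epsilon)\sum_j\theta(\bar\lambda_j)\tr(C_0X_jC_0^\top)\quad\text{for all }\theta\in\Theta.\label{d3}
\end{gather}
\end{lemma}

\begin{IEEEproof}
Consider the triples of functions $(\mathcal M,\,G^\top PG-W,\,-P)$ on $[a,b]$, with $P$ continuous and symmetric, $W$ symmetric, and $\theta\in\Theta$. They form a convex cone in the Banach space of triples of continuous symmetric matrix functions. By hypothesis, this cone misses the open convex cone of triples that are negative definite everywhere. The Hahn--Banach and Riesz theorems give finite positive semidefinite matrix measures $Z,U,Q$, not all zero, such that
\[
\int\tr(\mathcal M\,dZ)+\int\tr\big((G^\top PG-W)\,dU\big)-\int\tr(P\,dQ)\ge0
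\]
for all $P,W,\theta$. Let $X,Y$ be the diagonal blocks of $Z$. Varying $P$, $W$ and $\theta$ separately gives
\begin{gather}
\mathcal A_\lambda\,dZ\,\mathcal A_\lambda^\top+G\,dU\,G^\top=dX+dQ,\qquad \int dU=2\gamma\int\lambda\,C\,dX\,C^\top,\label{m1}\\
\int\theta\,\tr dY\le\int\theta\,\tr(C_0\,dX\,C_0^\top)\quad\text{for all }\theta\in\Theta.\label{m2}
\end{gather}
If $X=0$, these relations force $U=0$ and $Y=0$, hence $Z=0$ and $Q=0$. So we may normalize $\int\tr dX=1$. The measures do not depend on $\epsilon$ or on the grid.

Partition $[a,b]$ into Borel sets $\mathcal B_j$ on which $|\lambda-\bar\lambda_j|\le\epsilon a$. Every $\theta\in\Theta$ is nonnegative, nondecreasing and concave on $[0,b]$. Thus, for $\lambda\in\mathcal B_j$, each of $\theta(\lambda)$ and $\theta(\bar\lambda_j)$ is at most $1+\epsilon$ times the other. This applies in particular to $\theta(\lambda)=\lambda$. With $s=\sqrt{(1-\epsilon)/(1+\epsilon)^3}$, put
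\[
Z_j=\diag(I,sI)\,Z(\mathcal B_j)\,\diag(I,sI),\qquad U_j=s^2U(\mathcal B_j).
\]
The second relation in \eqref{m1} gives \eqref{d2}, and \eqref{m2} gives \eqref{d3}.

Finally, $1-s^2\le4\epsilon$. So the sum of the first two terms in \eqref{d1} differs from $\int_{\mathcal B_j}(\mathcal A_\lambda\,dZ\,\mathcal A_\lambda^\top+G\,dU\,G^\top)$ by at most $\delta_j:=c'\epsilon(\tr Z(\mathcal B_j)+\tr U(\mathcal B_j))$ in norm, where $c'$ depends only on the fixed data. The integral is at least $X_j$ by \eqref{m1}. This gives \eqref{d1} and the bound on $\sum_j\delta_j$.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Theorem \ref{main}, sufficiency}]
Assume 1). By Remark \ref{rem_poly} we take $P$ continuous. By compactness there are $c_1,c_2>0$ and $\epsilon\in(0,1)$ with
\[
c_1I\le P(\lambda)\le c_2I,\qquad \mathcal M(\lambda)\le-\epsilon\diag(P(\lambda),0)\qquad\text{on }[a,b].
\]
Take an admissible network, and let $q_1=\mathbf 1/\sqrt N,q_2,\dots,q_N$ be orthonormal eigenvectors of $L$. For a stacked signal $x$ write $\hat x_i=(q_i^\top\otimes I)x$, and define
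\[
V(x)=\sum_{i\ge2}\langle\hat x_i,P(\lambda_i)\hat x_i\rangle .
\]
Then $c_1\|x\|_\perp^2\le V(x)\le c_2\|x\|_\perp^2$.

Fix $t$, and put $x=x_t$ and $w^k=\psi_t(C_0x^k)$. Since $L_{kk}\le\lambda_N\le b$, the matrix $S=I-L/b$ has nonnegative entries. Hence $\Pi$ and all $\theta_r(L)=I-S^r$ are Laplacians with nonnegative weights. It follows that $\theta(L)\Pi=\sum_{k<j}m_{kj}\ell_{kj}\ell_{kj}^\top$ with $m_{kj}\ge0$, and so
\begin{equation}\label{mult}
\sum_{i\ge2}\theta(\lambda_i)\big(\|C_0\hat x_i\|^2-\|\hat w_i\|^2\big)=\sum_{k<j}m_{kj}\big(\|C_0(x^k-x^j)\|^2-\|w^k-w^j\|^2\big)\ge0 .
\end{equation}

We have $x_{t+1}-v_t=x'-(\Xi_t\otimes GC)x$, where $x'$ is $\F_t$-measurable and $\hat x_i'=A_{\lambda_i}\hat x_i+B_0\hat w_i$. By \eqref{lmi1},
\[
V\big((\Xi_t\otimes GC)x\big)\le\big\langle x,(\Xi_t^2\otimes C^\top WC)x\big\rangle .
\]
The cross term has conditional mean zero, and $W>0$. Thus \eqref{disp} gives
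\begin{align*}
E[V(x_{t+1}-v_t)\mid\F_t]&\le V(x')+\sum_{i\ge2}2\gamma\lambda_i\langle C\hat x_i,WC\hat x_i\rangle\\
&\le(1-\epsilon)V(x)-\sum_{i\ge2}\theta(\lambda_i)\big(\|C_0\hat x_i\|^2-\|\hat w_i\|^2\big).
\end{align*}
By \eqref{mult}, this is at most $(1-\epsilon)V(x)$. Young's inequality yields
\[
EV(x_{t+1})\le(1-\epsilon^2)EV(x_t)+(1+1/\epsilon)EV(v_t).
\]
Iterating proves \eqref{sync} with constants depending only on $c_1,c_2,\epsilon$. Hence 1) implies 2). Taking $T$ large shows that 2) implies 3).
\end{IEEEproof}

\begin{IEEEproof}[{\bf Theorem \ref{main}, necessity}]
Suppose that 1) fails, and fix $T\ge1$ and $\epsilon\in(0,1)$. Take the grid of Lemma \ref{embed} and the corresponding certificate of Lemma \ref{dual}. Let $\Lambda=\diag_j(\bar\lambda_jI_{M_j})$ and $M=\sum_jM_j$, with block sizes $M_j>2n+m$ specified below. A matrix with $M$ rows is split into row blocks accordingly. We construct a process that does not decay and almost satisfies the dynamics, and then place it on a graph.

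\emph{Step 1: a process that does not decay.} We define $\F_t$-measurable matrices $H_t\in\R^{M\times n}$ whose blocks satisfy
\begin{equation}\label{inv}
H_{t,j}^\top H_{t,j}\ge X_j .
\end{equation}
Choose $H_0$ with equality. Then $\|H_t\|\ge1=\|H_0\|$.

Given $H_t$, choose $\Psi_t\in\R^{M\times m}$ with
\[
[H_{t,j}\ \Psi_{t,j}]^\top[H_{t,j}\ \Psi_{t,j}]=Z_j+\diag(H_{t,j}^\top H_{t,j}-X_j,\,0).
\]
To do so, factor the right side as $[H'\ \Psi']^\top[H'\ \Psi']$ with $M_j$ rows, and apply an orthogonal matrix that takes $H'$ to $H_{t,j}$. In particular $\Psi_{t,j}^\top\Psi_{t,j}=Y_j$.

Next choose $\Omega_t\in\R^{M\times n}$ such that $\Omega_{t,j}^\top\Omega_{t,j}=\delta_jI$ and the columns of $\Omega_{t,j}$ are orthogonal to those of $[H_{t,j}\ \Psi_{t,j}]$. Let $\mathcal E_j$ be the column space of $[H_{t,j}\ \Psi_{t,j}\ \Omega_{t,j}]$. The space $\mathcal E=\bigoplus_j\mathcal E_j$ is invariant under $\Lambda$.

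Step 2 supplies an $\F_{t+1}$-measurable $\Gamma_t\in\R^{M\times m}$ such that the columns of $\Gamma_{t,j}$ are orthogonal to $\mathcal E_j$ and $\Gamma_{t,j}^\top\Gamma_{t,j}\ge U_j$. Set
\begin{equation}\label{upd}
H_{t+1,j}=[H_{t,j}\ \Psi_{t,j}]\mathcal A_{\bar\lambda_j}^\top-\Gamma_{t,j}G^\top+\Omega_{t,j}.
\end{equation}
The three terms have mutually orthogonal column spaces, so their Gram matrices add. By \eqref{d1}, the bound \eqref{inv} holds at time $t+1$.

\emph{Step 2: the fluctuations.} Along with $\Gamma_t$ we construct a symmetric $M\times M$ matrix $\Delta_t$ with
\begin{equation}\label{red}
E[\Delta_t\mid\F_t]=0,\qquad E[\Delta_t^2\mid\F_t]\le2\gamma\Lambda .
\end{equation}
Here $\F_t$ is generated by the random draws made before time $t$. Put $y=H_tC^\top$. Equation \eqref{upd} can be written as
\begin{equation}\label{pseudo}
H_{t+1}=H_tA_0^\top-(\Lambda+\Delta_t)H_tC^\top G^\top+\Psi_tB_0^\top+\mathcal R_t,\qquad \mathcal R_t=\Omega_t+(\Delta_ty-\Gamma_t)G^\top .
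\end{equation}
We will arrange that
\begin{equation}\label{err}
E\|\mathcal R_t\|^2\le2nc\epsilon\qquad\text{for }t<T .
\end{equation}
Note that $\|\Omega_t\|^2\le nc\epsilon$. Also, \eqref{d2} and \eqref{inv} give
\begin{equation}\label{budget}
\sum_jU_j\le2\gamma\,y^\top\Lambda y .
\end{equation}

\emph{(a) General $m$.} Let $p=\lceil b/a\rceil$ and $M_j=2n+m+pm$. Choose $\Gamma^1,\dots,\Gamma^p\in\R^{M\times m}$ with $(\Gamma^i_j)^\top\Gamma^i_j=U_j$, such that in each block their column spaces are orthogonal to one another and to $\mathcal E_j$. By \eqref{budget}, the map
\[
\sqrt{2\gamma}\,\Lambda^{1/2}y\zeta\mapsto\Gamma^i\zeta,\qquad\zeta\in\R^m,
\]
is a well-defined linear contraction on a subspace of $\mathcal E$. Extend it by zero on the orthogonal complement of that subspace, call the result $O_i$, and put $R_i=\sqrt{2\gamma}\,O_i\Lambda^{1/2}$.

Then $R_iy=\Gamma^i$, the map $R_i$ vanishes on $\mathcal E^\perp$, and the ranges of the $R_i$ are mutually orthogonal subspaces of $\mathcal E^\perp$. In particular $R_i^2=0$ and $R_i^\top y=0$. With $\Pi_{\mathcal E}$ the orthogonal projection onto $\mathcal E$,
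\[
R_i^\top R_i\le2\gamma\Lambda\Pi_{\mathcal E},\qquad
\frac1p\sum_iR_iR_i^\top\le\frac{2\gamma b}{p}(I-\Pi_{\mathcal E})\le2\gamma\Lambda(I-\Pi_{\mathcal E}).
\]
Draw $i$ and a sign uniformly, independently of each other and of the past. Set $\Delta_t=\pm(R_i+R_i^\top)$ and $\Gamma_t=\pm\Gamma^i$. Since $\Delta_t^2=R_i^\top R_i+R_iR_i^\top$, we obtain \eqref{red}. Since $\Delta_ty=\Gamma_t$, we obtain \eqref{err}.

\emph{(b) $m=1$, with i.i.d. fluctuations.} If all $U_j$ vanish, take $M_j=2n+2$, $\Delta_t=0$ and $\Gamma_t=0$. Otherwise let $p_j=U_j/\sum_iU_i$ and $M_j=2n+2+\lceil M_0p_j/\bar\lambda_j\rceil$, with $M_0$ large. Let $\mathcal G_t$ be i.i.d. symmetric matrices whose entries on and above the diagonal are independent centered Gaussians, of variance two on the diagonal and one above it. Put
\[
\Delta_t=\sigma\Lambda^{1/2}\mathcal G_t\Lambda^{1/2},\qquad \sigma^2=\frac{2\gamma}{b+\tr\Lambda}.
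\]
Then $E[\Delta_t^2]=\sigma^2((\tr\Lambda)\Lambda+\Lambda^2)\le2\gamma\Lambda$, so \eqref{red} holds.

Let $\omega=(y^\top\Lambda y)^{1/2}$, which is positive by \eqref{budget}. Given $\F_t$, the vector $\Delta_ty$ is centered Gaussian with covariance $\sigma^2(\omega^2\Lambda+\Lambda yy^\top\Lambda)$. Its $j$th block thus has the law of
\[
\sigma\bar\lambda_j^{1/2}\omega\,g+\sigma\bar\lambda_j\,g_0\,y_j,
\]
where $g\in\R^{M_j}$ and $g_0\in\R$ are independent standard Gaussians. As $M_0\to\infty$, we have $\sigma^2=O(1/M_0)$ and $\sigma^2\bar\lambda_jM_j=2\gamma p_j+O(1/M_0)$. Moreover $E(\|g\|-\sqrt{M_j})^2\le2$ and $\dim\mathcal E_j\le2n+1$. So, in conditional $L^2$ norm, the component of this block in $\mathcal E_j$ is $O(M_0^{-1/2})\omega$, and the length of the block is within $O(M_0^{-1/2})\omega$ of $\sqrt{2\gamma p_j}\,\omega$.

Let $\Gamma_{t,j}$ be the projection of the block onto $\mathcal E_j^\perp$, which is almost surely nonzero, rescaled to length $\sqrt{2\gamma p_j}\,\omega$. Then $\|\Gamma_{t,j}\|^2\ge U_j$ by \eqref{budget}, and
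\[
E[\|\Delta_ty-\Gamma_t\|^2\mid\F_t]=O(1/M_0)\,\omega^2 .
\]
By \eqref{upd}, $\|H_t\|$ and $\omega$ are bounded for $t\le T$ by a deterministic constant independent of $M_0$. So \eqref{err} holds for large $M_0$.

\emph{Step 3: the network.} Apply Lemma \ref{embed} to $\Lambda$, and put $\Xi_t=\sum_lF_l\Delta_tF_l^\top$. The columns of the $F_l$ are eigenvectors of $L$ with nonzero eigenvalues, so $\Xi_t\mathbf 1=0$. Being symmetric, $\Xi_t$ has the form $\sum_{i<j}\xi_{ij}(t)\ell_{ij}\ell_{ij}^\top$. By \eqref{red}, it has conditional mean zero and
\[
E[\Xi_t^2\mid\F_t]\le2\gamma\sum_lF_l\Lambda F_l^\top\le2\gamma L .
\]
Thus Assumption \ref{as_link} holds. In case (b), the $\Xi_t$ are identically distributed and $\Xi_t$ is independent of $\F_t$.

For a matrix $H$ with $M$ rows, define a stacked signal $\iota(H)$ by
\[
\iota(H)^k=d^{-1/2}\big[H^\top F_1^\top e_k\ \cdots\ H^\top F_d^\top e_k\big],\qquad k=1,\dots,N .
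\]
We have $(I\otimes Q)\iota(H)=\iota(HQ^\top)$ for any matrix $Q$ of compatible size. Property 1) of Lemma \ref{embed} gives
\begin{equation}\label{iota}
\|\iota(H)\|_\perp=\|\iota(H)\|=\|H\|,\quad (L\otimes I)\iota(H)=\iota(\Lambda H),\quad(\Xi_t\otimes I)\iota(H)=\iota(\Delta_tH).
\end{equation}

Let $\bar x_t=\iota(H_t)$, $z^k=C_0\bar x_t^k$, and $w^k=\iota(\Psi_t)^k$. For $k\ne k'$, take $r$ from property 2). Using \eqref{d3} and \eqref{inv},
\begin{align*}
\frac N2\|w^k-w^{k'}\|^2&\le(1+\epsilon)\sum_j\theta_r(\bar\lambda_j)\tr Y_j\\
&\le(1-\epsilon)\sum_j\theta_r(\bar\lambda_j)\tr(C_0X_jC_0^\top)\le\frac N2\|z^k-z^{k'}\|^2 .
\end{align*}
Property 3) and \eqref{d3} with $\theta=1$ give $\|w^k\|\le\|z^k\|$ in the same way. So the assignment $0\mapsto0$, $z^k\mapsto w^k$ is well defined and $1$-Lipschitz.

Kirszbraun's theorem \cite{kirsz} states that a $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a $1$-Lipschitz extension to the whole space. Let $\psi_t$ be such an extension. Reversing the loop transformation gives $\phi(\cdot,t)$ satisfying Assumption \ref{as_phi}.

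All choices can be made measurably. In case (a), $H_t$ takes finitely many values. In case (b), each of $\Psi_t$, $\Omega_t$ and $\psi_t$ is chosen from a nonempty subset of a fixed compact metric space, and this subset has closed graph as a function of the preceding data. For $\psi_t$, the space consists of the $1$-Lipschitz maps vanishing at zero, with locally uniform convergence. Such set-valued maps have Borel selections by the Kuratowski--Ryll-Nardzewski theorem.

\emph{Step 4: removal of the residual.} By \eqref{pseudo} and \eqref{iota}, $\bar x_t$ solves \eqref{net} for this admissible network with $v_t=\iota(\mathcal R_t)$. Let $x_t$ solve \eqref{net} with the same $\Xi_t$ and $\phi$, with $v\equiv0$ and $x_0=\bar x_0$. Put $s_t=(E\|x_t-\bar x_t\|^2)^{1/2}$. The Lipschitz bound, \eqref{disp} and \eqref{err} give
\[
s_{t+1}\le c_*s_t+\sqrt{2nc\epsilon}\quad(t<T),\qquad c_*=\|A_0\|+\big(b+\sqrt{2\gamma b}\big)\|GC\|+\|B_0\|\|C_0\| .
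\]
Since $s_0=0$, $\|x_0\|_\perp=1$ and $\|\bar x_T\|_\perp\ge1$,
\[
\big(E\|x_T\|_\perp^2\big)^{1/2}\ge1-\sqrt{2nc\epsilon}\sum_{t<T}c_*^t .
\]
Neither $c$ nor $c_*$ depends on $\epsilon$. Letting $\epsilon\to0$ shows that no $\beta<1$ satisfies 3) for this $T$. As $T$ was arbitrary, 3) fails. Case (b) proves the last assertion of the theorem.
\end{IEEEproof}

\begin{IEEEproof}[{\bf Theorem \ref{sg}}]
1) Choose $\alpha<\alpha_1<\alpha_2<1$ with $\eta^2<(1-\alpha_1)(1-\alpha_2)$. Then there is $W>0$ with
\[
\max_\lambda\lambda h_\lambda<(1-\alpha_1)\Sigma W,\qquad 2\gamma\Sigma W\le1-\alpha_2 .
\]
Let $C_\epsilon=[C_0^\top\ \ \epsilon I]^\top$ and $\mathcal O_\lambda=\sum_{t\ge0}(A_\lambda^t)^\top C_\epsilon^\top C_\epsilon A_\lambda^t$. By compactness, for small $\epsilon>0$ and all $\lambda\in[a,b]$, we have $\lambda G^\top\mathcal O_\lambda G<(1-\alpha_1)W$, and the system $x_{t+1}=A_\lambda x_t+B_0w_t$ has $\ell^2$ gain at most $\alpha_1$ from $w$ to $C_\epsilon x$. For this system define
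\[
x_0^\top Q_\lambda x_0=\sup_{w\in\ell^2}\sum_{t\ge0}\big(\|C_\epsilon x_t\|^2-\alpha_1w_t^2\big).
\]
Since $\alpha_1^2<\alpha_1$, the objective is uniformly concave in $w$, so the supremum is a quadratic form in $x_0$. Split the output into free and forced responses and use $(s+\alpha_1s')^2\le s^2/(1-\alpha_1)+\alpha_1s'^2$. Together with the choice $w=0$, this gives
\[
\epsilon^2I\le Q_\lambda\le\mathcal O_\lambda/(1-\alpha_1).
\]
Fixing the first input in the supremum gives, for all $x,w$ and $x'=A_\lambda x+B_0w$,
\[
x'^\top Q_\lambda x'-x^\top Q_\lambda x\le\alpha_1w^2-(C_0x)^2-\epsilon^2\|x\|^2 .
\]
Take $P(\lambda)=\lambda Q_\lambda$ and $\theta(\lambda)=\alpha_2\lambda$. Then \eqref{lmi1} holds. Since $C^\top C=\Sigma C_0^\top C_0$, the quadratic form of $\mathcal M(\lambda)$ is at most
\[
\lambda\big[(2\gamma\Sigma W+\alpha_2-1)(C_0x)^2-\epsilon^2\|x\|^2-(\alpha_2-\alpha_1)w^2\big].
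\]
This is negative definite, and Theorem \ref{main} applies.

2) This is the mean square small gain computation \cite{elia}. Choose $\lambda$ with $2\gamma\lambda h_\lambda\ge1$. Take two nodes with $\psi_t=0$, $v\equiv0$, $\mu_{12}=\lambda/2$, and i.i.d. $\xi_{12}(t)$ of mean zero and variance $\gamma\lambda/2$. The difference $e_t=x_t^1-x_t^2$, started at $e_0=G$, satisfies
\[
Ce_t=CA_\lambda^tG-\sum_{s<t}(CA_\lambda^{t-1-s}G)\,2\xi_{12}(s)\,Ce_s .
\]
The terms are orthogonal in $L^2$. Hence $\mathcal S=\sum_tE(Ce_t)^2$ satisfies $\mathcal S=h_\lambda+2\gamma\lambda h_\lambda\mathcal S$. Since $h_\lambda>0$, this forces $\mathcal S=\infty$, which excludes \eqref{sync}.

3) This is the usual complex stability radius argument. Choose $\lambda$ and $|z_0|=1$ such that $e_0=(z_0I-A_\lambda)^{-1}B_0$ has $|C_0e_0|\ge1$. Identify $\R^{n\times2}$ with $\mathbb C^n$ and let $\psi_t(z)=z/(C_0e_0)$, which is $1$-Lipschitz. For two nodes with a deterministic link of weight $\lambda/2$ and $v\equiv0$, the difference $e_t=z_0^te_0$ is a solution of constant nonzero norm.
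\end{IEEEproof}

\end{document}
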